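\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\tolaw}{\xrightarrow[N\to\infty]{\mathcal L}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{rem}[theorem]{Remark}

\title{A direct proof of the joint central limit theorem\\ for Sobol pick freeze estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sobol indices measure how much of the variance of a model output is explained by given groups of inputs. To compare several indices estimated from one Monte Carlo sample, one needs the joint law of the errors. Gamboa, Janon, Klein, Lagnoux and Prieur showed that this law is asymptotically Gaussian for two pick freeze estimators. We derive their theorem from one algebraic identity, for both estimators at once and without the delta method. The same identity gives a necessary and sufficient moment condition for the convergence.
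\end{abstract}

\tableofcontents

\section{Introduction}

When the inputs of a numerical model are uncertain, one wants to know which of them drive the output. Sobol indices \cite{sobol} answer this question by assigning a share of the output variance to each group of inputs. They are rarely available in closed form. The pick freeze method estimates them by running the model on pairs of inputs that agree on the group under study and are otherwise independent.

Janon et al.\ \cite[Proposition 2.2]{janon} proved a central limit theorem (CLT) for two such estimators of a single index. The joint CLT for any finite family of indices is the main theorem of Gamboa et al.\ \cite[Theorem 3.1]{gamboa}. For $k$ indices, their proof applies the classical CLT to $2k+2$ empirical moments, differentiates a rational map from $\R^{2k+2}$ to $\R^k$, invokes the delta method, and obtains the covariance as a product of three matrices. This is done once for each estimator. Later treatments also rest on the delta method, either directly \cite[Appendix C]{benesse} or through efficient influence functions \cite[Section 3.1]{klein}.

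Here we multiply the estimation error by the denominator of the estimator. What results is the mean of $N$ i.i.d.\ centered vectors of $\R^k$, plus a term of order $1/N$ in $L^1$, and Slutsky's lemma ends the proof. There is no auxiliary vector of moments, no derivative and no matrix product, and the two estimators need no separate treatment. The argument also requires less integrability: the error term is controlled by the variance of the output alone.

The devices we use are classical. Clearing the denominator is a standard way of studying a ratio \cite{fieller,cochran}, and discarding a squared empirical mean is the textbook way of studying the sample variance. For $k=1$, the denominator is cleared in \cite[Sections 4 and 5.3]{gamboa} to obtain non-asymptotic bounds, although the CLT is not deduced from this. The variable called $\xi$ below appears, also for $k=1$, in the variance formulas of \cite{janon}. Our contribution is to reduce the whole joint theorem to these two devices, and to draw from this reduction a converse which we have not seen elsewhere.

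Section \ref{s:method} sets up the model and the estimators. Section \ref{s:clt} states the theorem and gives its complete proof. Section \ref{s:converse}, which that proof does not use, is devoted to the converse.

\section{Pick freeze estimation of Sobol indices}
\label{s:method}

\subsection{Model and closed indices}

Let $X_1,\dots,X_p$ be independent random elements of arbitrary measurable spaces, and let $Y=f(X_1,\dots,X_p)$ with $f$ measurable and real valued. Throughout, $\E(Y^2)<\infty$ and $V:=\Var(Y)>0$. Fix subsets $u_1,\dots,u_k$ of $\{1,\dots,p\}$. The quantity to be estimated is
\[
S=(S^1,\dots,S^k),\qquad S^j:=\frac{\Var\big(\E(Y\mid X_i,\ i\in u_j)\big)}{V}.
\]

Let $Y^{u_j}$ be the output obtained by keeping the inputs with index in $u_j$ and replacing the others by independent copies. These copies may be shared between different values of $j$ or drawn afresh. Given $(X_i)_{i\in u_j}$, the variables $Y$ and $Y^{u_j}$ are independent and have the same law. Hence $Y^{u_j}$ is distributed as $Y$, and $\E(YY^{u_j})=\E\big[\E(Y\mid X_i,\ i\in u_j)^2\big]$. Subtracting $(\E Y)^2$ gives the well-known formula
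\begin{equation}\label{e:cov}
\Cov(Y,Y^{u_j})=S^jV.
\end{equation}

\subsection{The two estimators}

\textbf{Notation.} We observe $N$ independent copies of $(Y,Y^{u_1},\dots,Y^{u_k})$. If $A$ is a function of this vector, $\overline{A}$ is its empirical mean over the $N$ copies. We set
\[
Z:=\frac1{k+1}\Big(Y+\sum_{j=1}^kY^{u_j}\Big),\qquad
M:=\frac1{k+1}\Big(Y^2+\sum_{j=1}^k(Y^{u_j})^2\Big).
\]

The estimators $S_N$ and $T_N$ of \cite{gamboa}, which go back for $k=1$ to \cite{homma} and \cite{monod} respectively, have coordinates
\begin{equation}\label{e:est}
S_N^j:=\frac{\overline{YY^{u_j}}-\overline{Y}\cdot\overline{Y^{u_j}}}{\overline{Y^2}-(\overline{Y})^2},
\qquad
T_N^j:=\frac{\overline{YY^{u_j}}-\big(\,\overline{(Y+Y^{u_j})/2}\,\big)^2}{\overline{M}-(\overline{Z})^2}.
\end{equation}
We give them the value $0$ when the denominator vanishes.

\medskip
\noindent\textbf{Centering.} Adding a constant $c$ to $f$ changes neither $S$ nor the estimators. Indeed, both terms of each numerator increase by $c(\overline{Y}+\overline{Y^{u_j}})+c^2$. The denominators are the empirical variances of the $N$ copies of $Y$ and of all $(k+1)N$ outputs, respectively. \emph{From now on we replace $f$ by $f-\E(Y)$}, so that $Y$, $Y^{u_j}$, $Z$ and $M$ are formed from centered outputs.

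\section{Joint CLT for the two estimators}
\label{s:clt}

\subsection{Main result}

\begin{theorem}[{\cite[Theorem 3.1]{gamboa}}]\label{t:main}
If $\E(Y^4)<\infty$, then
\[
\sqrt N\,(S_N-S)\tolaw\mathcal N_k\big(0,\Gamma(Y^2)\big),
\qquad
\sqrt N\,(T_N-S)\tolaw\mathcal N_k\big(0,\Gamma(M)\big),
\]
where, for $Q=Y^2$ or $Q=M$ and $1\le l,j\le k$,
\begin{align*}
V^2\,\Gamma(Q)_{l,j}={}&\Cov(YY^{u_l},YY^{u_j})-S^l\Cov(YY^{u_j},Q)\\
&-S^j\Cov(YY^{u_l},Q)+S^lS^j\Var(Q).
\end{align*}
\end{theorem}

\begin{rem}
In \cite{gamboa} the outputs are centered at the start of the proof, and the covariance formulas stated there must be read with that convention, as ours are. For instance, take $u_1=\{1\}$ and the output $\mu+X_2$, with $X_2$ standard Gaussian. The limiting variance is $1$, whereas the formulas evaluated on uncentered outputs would give $1+2\mu^2$.
\end{rem}

We use three standard facts \cite[Chapter 2]{vdv}.
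\begin{itemize}
\item \emph{Law of large numbers.} If $A$ is integrable, then $\overline A\to\E(A)$ in probability.
\item \emph{Classical CLT.} If $A$ is a centered square integrable vector, then $\sqrt N\,\overline A$ converges in law to $\mathcal N(0,\Cov(A))$. The covariance may be singular.
\item \emph{Slutsky's lemma.} Convergence in law to a given limit is preserved when one adds a term tending to $0$ in probability, or multiplies by a scalar tending to $1$ in probability.
\end{itemize}

\subsection{Proof of Theorem \ref{t:main}}

Let $(\widehat S_N,Q)$ be either $(S_N,Y^2)$ or $(T_N,M)$, and put
\[
\xi:=\big(YY^{u_j}-S^jQ\big)_{1\le j\le k}.
\]
Since $\E(Q)=V$, formula \eqref{e:cov} shows that $\xi$ is centered.

Write \eqref{e:est} as $\widehat S_N^j=(\overline{YY^{u_j}}-a_N^j)/D_N$, with $D_N=\overline Q-b_N$. Each subtracted term $a_N^j$ or $b_N$ is a product $\overline A\cdot\overline B$, where $A$ and $B$ are centered and square integrable. By the Cauchy--Schwarz inequality,
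\[
\E\big|\overline A\cdot\overline B\big|\le\frac{\sqrt{\Var(A)\Var(B)}}{N}.
\]
So $\sqrt N a_N$ and $\sqrt N b_N$ tend to $0$ in probability, and $D_N\to V$ in probability by the law of large numbers. On the event $\{D_N\ne0\}$, whose probability tends to $1$,
\begin{equation}\label{e:key}
\boxed{\ \sqrt N\,(\widehat S_N-S)=\frac{\sqrt N\;\overline\xi-\sqrt N\,(a_N-b_NS)}{D_N}.\ }
\end{equation}
As $\E(Y^4)<\infty$, the vector $\xi$ is square integrable. By the classical CLT and Slutsky's lemma, \eqref{e:key} converges in law to $\mathcal N_k(0,\Cov(\xi)/V^2)$. Finally, $\Cov(\xi)/V^2=\Gamma(Q)$ by bilinearity of the covariance. \qed

\section{Necessary and sufficient moment conditions}
\label{s:converse}

The fourth moment entered the proof only after \eqref{e:key}. This identity therefore also tells us exactly when the estimators are asymptotically Gaussian at rate $\sqrt N$.

\subsection{Theoretical result}

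We keep the notation $\widehat S_N$ and $\xi$, and assume only $0<V<\infty$.

\begin{theorem}\label{t:converse}
\leavevmode
\begin{enumerate}
\item For either estimator, the sequence $\sqrt N(\widehat S_N-S)$ is tight if and only if $\E\|\xi\|^2<\infty$. In that case it converges in law to $\mathcal N_k(0,\Cov(\xi)/V^2)$.
\item Suppose that $0<S^j<1$ for some $j$. Then $\sqrt N(S_N-S)$ is tight if and only if $\E(Y^4)<\infty$. When $k=1$, the same holds for $T_N$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. If $\E\|\xi\|^2<\infty$, the convergence follows from \eqref{e:key} as before. Conversely, if $\sqrt N(\widehat S_N-S)$ is tight, then so is $\sqrt N\,\overline\xi$, by \eqref{e:key}. It remains to use the necessity of a second moment in the classical CLT (see for example \cite{vakhania}), for which we recall the usual argument.

Let $\varphi$ be the characteristic function of a coordinate $\xi^j$, and let $\Delta=\xi^j-\tilde\xi^j$, where $\tilde\xi^j$ is an independent copy. The characteristic functions of a tight sequence are equicontinuous at $0$, so there is $t>0$ such that $|\varphi(t/\sqrt N)|^{2N}\ge1/2$ for all $N$. Since $1-x\le-\ln x$,
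\[
N\,\E\big(1-\cos(t\Delta/\sqrt N)\big)=N\big(1-|\varphi(t/\sqrt N)|^2\big)\le\ln2 .
\]
Fatou's lemma gives $t^2\E(\Delta^2)/2\le\ln 2$. Hence $\xi^j=\E(\Delta\mid\xi^j)$ is square integrable.

\smallskip
2. By the first part, we need only show that $\xi^j\in L^2$ implies $Y\in L^4$. Put $s=S^j$. We have $\xi^j=q(Y,Y^{u_j})$, where
\[
q(x,y):=xy-s\big((1-w)x^2+wy^2\big),
\]
with $w=0$ for $S_N$, and $w=1/2$ for $T_N$ when $k=1$. We claim that
\[
h(x_1,x_2,x_3):=\sum_{l\ne m}q(x_l,x_m)^2
\]
vanishes only at the origin. Otherwise, by symmetry, it vanishes at a point with $|x_1|=\max_l|x_l|>0$. At this point
\[
0=q(x_1,x_2)-q(x_1,x_3)=(x_2-x_3)\big(x_1-sw(x_2+x_3)\big).
\]
The last factor is nonzero because $2sw<1$, so $x_2=x_3$. Then $0=q(x_2,x_3)=(1-s)x_2^2$ gives $x_2=0$. Thus $q(x_1,x_2)=-s(1-w)x_1^2\ne0$, a contradiction.

Since $h$ is continuous and homogeneous of degree $4$, compactness of the unit sphere gives $\delta>0$ such that $h(x_1,x_2,x_3)\ge\delta x_1^4$ on $\R^3$. Evaluate this at three outputs that share the inputs in $u_j$ and have independent remaining inputs. Each of the six ordered pairs is distributed as $(Y,Y^{u_j})$, so
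\[
\delta\,\E(Y^4)\le6\,\E\big((\xi^j)^2\big)<\infty.\qedhere
\]
\end{proof}

\subsection{An example without fourth moment}

Let $Y=X_1X_2$, where $X_1$ is standard Gaussian and $X_2$ is centered, with variance $1$ and $\E(X_2^4)=\infty$. Take $k=1$ and $u_1=\{1\}$. Then $V=1$, $S=0$ and, for both estimators, $\xi=X_1^2X_2X_2'$, where $X_2'$ is the resampled input. By Theorem \ref{t:converse}, both $\sqrt N S_N$ and $\sqrt N\,T_N$ converge in law to $\mathcal N(0,3)$. The proof in \cite{gamboa} does not cover this case, since its vector of moments has a coordinate, $Y^2$ or $M$, of infinite variance.

\end{document}
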